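\documentclass[letterpaper,10pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\Gal}{\mathsf{Gallager}}
\newcommand{\Plant}{\mathcal{G}^{\rm plant}_{n,p,3}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Message passing for planted 3-coloring:\\ how far away can Gallager's algorithm start?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Shimon and Vilenchik adapted Gallager's decoder to graph coloring. On a random $n$-vertex graph with a planted 3-coloring and edge probability $p$, with $np$ large, they showed that it succeeds when started within distance $n/120$ of the planted coloring. They asked where between $n/120$ and $2n/3$ the true limit lies. We answer this for both worst-case and typical starting points. If $np\ge C_0(\eps)$, then with probability $1-e^{-\Omega(np)}$ the algorithm succeeds from \emph{every} coloring within distance $(1/6-\eps)n$, in $O(\log n/\log np)$ iterations, and the constant $1/6$ is best possible. If $np$ is a large constant, ties are broken at random, and the start is a \emph{random} coloring at distance $2n/3-n^{\gamma}$, there is a sharp threshold at an explicit exponent $\gamma^*=1/2+\Theta(1/\log np)$. Above it the algorithm succeeds with probability $1-e^{-\Omega(np)}-o(1)$. Below it, with high probability, all vertices end up undecided. The main tool is a proof that density evolution remains accurate long after the neighborhoods seen by the algorithm have ceased to be trees.
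\end{abstract}

\section{Introduction and Results}

A \emph{3-coloring} of a graph $G=(V,E)$ is a map $\varphi:V\to\{1,2,3\}$, and it is \emph{proper} if no edge is monochromatic. The \emph{distance} between two colorings is the number of vertices on which they differ. Finding a proper 3-coloring is NP-hard, but Alon and Kahale~\cite{AK} showed how to find one in a sparse random graph with a planted solution. Their algorithm computes an approximate coloring by a spectral method and then repairs it by local steps.

Ben-Shimon and Vilenchik~\cite{BV} recognized the repair stage as a form of Gallager's message passing decoder for LDPC codes~\cite{Gal}. We call their coloring version $\Gal$. They proved that it corrects $n/120$ errors, and asked for the farthest coloring from which it converges. As an upper bound they suggested $2n/3$, the distance of a random guess.

\subsection{Our Contribution}

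As in coding theory, the errors may be adversarial or random, and we settle the question in both cases. Against adversarial errors the limit is $n/6$, asymptotically in the degree. Against random errors, at large constant degree, the algorithm works up to distance $2n/3-n^{\gamma^*+o(1)}$, and we determine $\gamma^*$ exactly. Thus a start that beats random guessing on only $n^{0.51}$ vertices suffices once the degree is a large enough constant, while a random guess itself fails.

The exponent is decided by a race. Near the uniform state, each iteration multiplies the correlation with the planted coloring by a number $\theta$ of order $\sqrt{np}$. It also multiplies the imbalance between the three colors by $-2\theta$. The correlation starts at $n^{\gamma-1}$, the imbalance starts at $n^{-1/2}$, and the first to reach constant size determines the outcome. The difficulty is that the race lasts about $\log n/\log(4\theta^2)$ iterations, and $4\theta^2$ is \emph{smaller} than the average degree. By that time the computation tree of a single message has many more than $n$ nodes, so the usual tree approximation is unavailable.

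\subsection{The Planted Distribution}

In the distribution $\Plant$ the vertex set is split into classes $V_1,V_2,V_3$ of size $N=n/3$. Each pair of vertices from different classes is an edge independently with probability $p$. We regard the partition as fixed and write $\varphi^*$ for the planted coloring, which equals $a$ on $V_a$. Throughout,
\[
\lambda=np/3,\qquad d=2\lambda,
\]
so $d$ is the expected degree. We always assume that $\lambda$ is sufficiently large. An event holds \emph{whp} if its probability tends to $1$ as $n\to\infty$.

\subsection{Our Results}

The algorithm is recalled in Section~\ref{sec:alg}. It takes minority votes, and~\cite{BV} does not specify how ties are resolved. We let each vertex resolve them by its own fixed ordering of the colors. We say that a run \emph{succeeds} if:
\begin{enumerate}
\item it converges to a partial coloring $\varphi'$ within $O(\log n/\log np)$ iterations;
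\item $\varphi'$ agrees with $\varphi^*$ on at least $(1-e^{-\Omega(np)})n$ vertices and leaves all others undecided;
\item $\varphi'$ can be extended to a proper 3-coloring of $G$ in time $O(n)$.
\end{enumerate}
These are the conclusions of~\cite[Theorem 1.1]{BV}, with $O(\log n)$ sharpened in the first item. We say that a run \emph{collapses} if it converges and leaves every vertex undecided.

\begin{thm}\label{thm:worst}
Fix $\eps\in(0,1/6)$ and let $G$ be drawn from $\Plant$ with $np\ge C_0(\eps)$, a sufficiently large constant.
\begin{enumerate}
\item[(a)] With probability $1-e^{-\Omega(np)}$, $\Gal$ succeeds from every coloring at distance at most $(1/6-\eps)n$ from $\varphi^*$, for every choice of the orderings.
\item[(b)] There is a coloring at distance at most $(1/6+\eps)n$ from $\varphi^*$ from which, with probability $1-e^{-\Omega(\eps^2np)}-o(1)$, $\Gal$ collapses for every choice of the orderings.
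\end{enumerate}
\end{thm}

To state the second theorem, let $u^*$ be the unique solution in $[0.33,1/3]$ of $3u=1-3e^{-4\lambda u}+2e^{-6\lambda u}$. For independent $X_1,X_2,X_3\sim\Po(2\lambda u^*)$ put
\begin{equation}\label{eq:theta}
\theta=\frac1{4u^*}\,\E\Big[\Big(\frac{X_1+X_2+X_3}{3}-\min_iX_i\Big)\ind\{\text{at most one $X_i$ is }0\}\Big],
\qquad
\gamma^*=\frac12+\frac1{\log_2(4\theta^2)}.
\end{equation}
We will see that $4\theta^2\sim 9np/(8\pi)$ as $np\to\infty$.

\begin{thm}\label{thm:typical}
Let $G$ be drawn from $\Plant$, where $np$ is a sufficiently large constant. Let $\varphi$ be uniform among the colorings at distance $D=D(n)$ from $\varphi^*$, and let the ordering of each vertex be uniform, all these choices being independent of each other and of $G$. Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\gamma>\gamma^*$ and $D\le 2n/3-n^\gamma$, then $\Gal$ succeeds from $\varphi$ with probability $1-e^{-\Omega(np)}-o(1)$.
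\item[(b)] If $\gamma<\gamma^*$ and $|D-2n/3|\le n^\gamma$, then whp $\Gal$ collapses from $\varphi$.
\end{enumerate}
\end{thm}

\begin{rem}
Since $\gamma^*>1/2$, part (b) shows that in this setting the algorithm whp collapses from a uniformly random coloring. It does not remain at the uniform fixed point, as the informal discussion in~\cite{BV} suggested it might.
\end{rem}

We know of no earlier improvement of the radius $n/120$ for $\Gal$. David and Feige~\cite{DF} analyze the closely related recoloring step on expanding host graphs, starting from distance $n/24$. Cooley, Lee and Ravelomanana~\cite{CLR}, extending~\cite{CCKLR}, treat general message passing rules over a finite alphabet. They draw the initial messages independently from a fixed distribution whose evolution has a stable limit, and show that all but a small fraction of the messages settle after a bounded number of rounds. This covers neither an adversarial start nor a bias that vanishes with $n$. For majority dynamics, Goel and Sah~\cite{GS} follow a lead of order $\sqrt n$ until it wins, when $np\ge n^{\eps}$. There too the number of rounds is bounded.

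The closest precedent for the race described above is the work of Coja-Oghlan, Mossel and Vilenchik~\cite{CMV} on Belief Propagation for 3-coloring, on expanders in which every vertex has the same number of neighbors in each other class. Their linearization has the same two kinds of eigenvectors, and they suppress the imbalance by requiring an exactly balanced start. Their messages are real numbers very close to $1/3$, so each message can be linearized. Ours are discrete, and only their empirical distribution can be.

Several of our tools are borrowed. The last phase of the analysis, with a core and a forest outside it, follows the plan of~\cite{AK,BV,FMV}; we reprove what we need. Density evolution goes back to~\cite{Gal,RU}. Removing two vertices to estimate a second moment is a standard cavity argument (see~\cite{Tal}), and following a path of disagreements is in the spirit of~\cite{BM}. The new step is Proposition~\ref{prop:step}, which bounds the error of density evolution by a quantity that grows more slowly than both competitors in the race.

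\subsection{Structure of Paper}

Section~\ref{sec:alg} describes the algorithm and its density evolution. Section~\ref{sec:props} collects properties of the random graph, and Section~\ref{sec:worst} proves Theorem~\ref{thm:worst}. Section~\ref{sec:de} justifies density evolution for logarithmically many iterations, and Section~\ref{sec:typical} uses this to prove Theorem~\ref{thm:typical}. Section~\ref{sec:disc} lists some open questions.

\section{Gallager's Algorithm and its Density Evolution}\label{sec:alg}

\subsection{$\Gal$ for Colorability}

We use the algorithm of~\cite{BV} with its threshold parameter equal to $1$, the value for which their theorem is proved. A constraint node only relays what it receives, so we place the messages on the directed edges of $G$. A message is a color or the symbol $*$ (undecided).

For a vector $X=(X_1,X_2,X_3)$ of nonnegative integers and an ordering $\pi$ of the colors, let $g(X,\pi)=*$ if at least two coordinates of $X$ vanish. Otherwise let $g(X,\pi)$ be the first color, in the order $\pi$, at which $X$ is minimal. Vertex $v$ has ordering $\pi_v$.

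At time $0$ each vertex $v$ sends $\varphi(v)$ to all its neighbors. At time $t+1$ it sends to its neighbor $w$ the value $g(X,\pi_v)$, where $X$ counts by color the messages that $v$ received at time $t$ from its neighbors other than $w$. Messages equal to $*$ are not counted. Let $X_v^t$ count the messages received at time $t$ from \emph{all} neighbors, and define the \emph{beliefs}
\[
B_v^0=\varphi(v),\qquad B_v^{t+1}=g(X_v^t,\pi_v).
\]
The algorithm converges when the messages stop changing, and it then outputs the beliefs.

A message sent by $v$ is \emph{correct} if it equals $\varphi^*(v)$. A vertex $v\in V_a$ is \emph{secure} at time $t$ if coordinate $a$ of $X_v^t$ is smaller by at least $2$ than each of the other two. We will use two immediate facts. If $v$ is secure at time $t$, then its messages and belief at time $t+1$ equal $\varphi^*(v)$. If $B_v^t=*$, then all messages sent by $v$ at time $t$ are $*$.

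\subsection{Density Evolution}

The \emph{profile} at time $t$ is the $3\times3$ matrix
\[
\mu^t_{ab}=|\{v\in V_a:B_v^t=b\}|/N .
\]
Matrices carry the Euclidean norm, $J$ is the all-ones matrix, and $\mu_a$ is row $a$ of $\mu$. For $x\in[0,\infty)^3$, let $\Po(x)$ be a vector of independent Poisson variables with means $x_1,x_2,x_3$. With $\pi$ uniform, define
\[
f_b(x)=\Pr[g(\Po(x),\pi)=b],\qquad x^a(\mu)=\lambda\sum_{a'\ne a}\mu_{a'},\qquad F(\mu)_{ab}=f_b(x^a(\mu)).
\]
The smooth map $F$ is the \emph{density evolution}. For $X=\Po(x)$ and bounded $h$ we have
\begin{equation}\label{eq:der}
\frac{\partial}{\partial x_c}\E h(X)=\E[h(X+e_c)-h(X)]=\E[h(X)(X_c/x_c-1)].
\end{equation}

\begin{prop}\label{prop:amp}
There is an absolute constant $c_1\in(0,0.01]$ with the following property. If $x_1\ge x_2\ge x_3\ge0$ and $\lambda/2\le x_2\le2\lambda$, then $\sum_bf_b(x)\ge0.99$ and
\[
f_3(x)-f_1(x)\ge c_1\min\{1,(x_1-x_3)/\sqrt\lambda\}.
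\]
\end{prop}

\begin{proof}
The output $*$ requires $X_1=0$ or $X_2=0$, which gives the first claim. The event $g(X,\pi)=b$ is preserved by decreasing $X_b$ and by increasing another coordinate. Hence $f_3-f_1$ is nondecreasing in $x_1$ and nonincreasing in $x_3$. It vanishes at $(x_2,x_2,x_2)$. When all three means are within $\sqrt\lambda$ of $x_2$ and $\{b,b',b''\}=\{1,2,3\}$, formula~\eqref{eq:der} and the local limit theorem give
\[
-\partial_bf_b\ge\tfrac12\Pr[1\le X_b=X_{b'}<X_{b''}]=\Omega(1/\sqrt\lambda).
\]
One of $x_1-x_2$ and $x_2-x_3$ is at least $(x_1-x_3)/2$. Starting from $(x_2,x_2,x_2)$, move the corresponding coordinate toward its value in $x$ by $\min\{\sqrt\lambda,(x_1-x_3)/2\}$. Then use monotonicity.
\end{proof}

Call a matrix $\nu$ \emph{aligned} if its diagonal entries all equal $\alpha$ and its other entries all equal $\beta$, where $\alpha\ge\beta\ge0$ and $0.99\le\alpha+2\beta\le1$. Its \emph{bias} is $\eta(\nu)=\alpha-\beta$. Two coordinates of $x^a(\nu)$ then equal $\lambda(\alpha+\beta)\in[0.6\lambda,\lambda]$, and coordinate $a$ is smaller by $\lambda\eta(\nu)$. By symmetry and Proposition~\ref{prop:amp},
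\begin{equation}\label{eq:aligned}
\nu\text{ aligned}\quad\Longrightarrow\quad F(\nu)\text{ is aligned and }\eta(F(\nu))\ge\min\{c_1,2\eta(\nu)\}.
\end{equation}

Next we linearize $F$. Every matrix has an orthogonal decomposition
\begin{equation}\label{eq:decomp}
\mu=uJ+I+R,
\end{equation}
where $u$ is the average entry, $I$ has equal rows with zero sum, and $R$ has zero column sums. Here $I$ measures the imbalance between colors, and $R$ measures the differences between planted classes. Let $U=[0.33,1/3]$.

\begin{prop}\label{prop:lin}
We have $F(uJ)=\psi(u)J$, where $\psi$ maps $U$ into itself, $0\le\psi'\le1/2$ on $U$, and $\psi(u^*)=u^*=1/3-e^{-\Omega(\lambda)}$. For $u\in U$ the derivative $L(u)=DF(uJ)$ preserves the three subspaces in~\eqref{eq:decomp}. It multiplies the first by $\psi'(u)$ and the second by $-2\theta(u)$. On the third it has norm $\theta(u)$, and it multiplies $\Id-J/3$ by $\theta(u)$. The function $\theta(u)$ is smooth, $\theta(u^*)=\theta$, and uniformly on $U$
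\[
\theta(u)\sim\tfrac34\sqrt{\lambda/(2\pi u)}\qquad(\lambda\to\infty).
\]
\end{prop}

\begin{proof}
By symmetry $\psi(u)=(1-3e^{-4\lambda u}+2e^{-6\lambda u})/3$, which gives the first sentence. Let $A$ be the Jacobian of $f$ at $2\lambda u(1,1,1)$. Row $a$ of $L(u)z$ is $\lambda A\sum_{a'\ne a}z_{a'}$. The sum equals $2z_a$ if the rows of $z$ are equal, and $-z_a$ if its column sums vanish. By symmetry, $\lambda A$ multiplies $(1,1,1)$ by $\psi'(u)/2$ and multiplies vectors with zero sum by $-\theta(u)$, where by~\eqref{eq:der}
\[
\theta(u):=\lambda(\partial_2f_1-\partial_1f_1)=\frac1{2u}\E\big[(X_2-X_1)\ind\{g(X,\pi)=1\}\big].
\]
Averaging over permutations of the colors turns this into~\eqref{eq:theta} at $u=u^*$. By the central limit theorem and uniform integrability, the last expectation divided by $\sqrt{2\lambda u}$ tends to $\E[(Y_2-Y_1)\ind\{Y_1=\min_i Y_i\}]=3/(4\sqrt\pi)$, where the $Y_i$ are independent standard Gaussians. All the claims follow.
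\end{proof}

In particular $4\theta^2\sim9np/(8\pi)$, and for large $\lambda$
\begin{equation}\label{eq:large}
\|L(u^*)\|=2\theta,\qquad \min_{u\in U}\theta(u)\ge0.9\,\theta,\qquad d^{0.99}\le\theta^2/2,\qquad \gamma^*<0.55 .
\end{equation}

\section{Properties of a Random $\Plant$ Instance}\label{sec:props}

We first show that small sets span few edges. Write $e(W)$ for the number of edges inside $W$.

\begin{prop}\label{prop:sparse}
(a) With probability $1-e^{-\Omega(\lambda)}$, every set $W$ with $|W|\le n/\sqrt\lambda$ has $e(W)\le\lambda^{3/4}|W|$.

(b) Whp every nonempty set $W$ with $|W|\le n/(np)^6$ has $e(W)<\frac54|W|$.
\end{prop}

\begin{proof}
The probability that some set of size $s$ spans at least $js$ edges is at most $q_s^s$, where $q_s=(en/s)(esp/2j)^j$.

For (a), take $j=\lambda^{3/4}$. Then $esp/2j\le(s/n)^{1/3}$, so $q_s\le e^{-j}$. Only sets with $s>2j$ can violate the claim, and the sum over these $s$ is at most $2e^{-2j^2}$.

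For (b), take $j=5/4$ and assume $np\le n^{1/6}$, since otherwise there is nothing to prove. Now $q_s=O((np)^{5/4}(s/n)^{1/4})$. This is at most $1/2$ in the whole range, and it is $o(1)$ uniformly for $s\le\ln n$.
\end{proof}

\begin{defn}
For $i=0,1,2$, construct $Z_i(G)$ as follows. Begin with the vertices that have fewer than $0.9\lambda+2i$ neighbors in some class other than their own. Then repeatedly add any vertex with at least $\lambda/10-2i$ neighbors in the current set. Put $Z=Z_0(G)$. The \textbf{core} is $V\setminus Z$.
\end{defn}

A core vertex thus has at least $0.9\lambda$ neighbors in each other class and fewer than $\lambda/10$ neighbors in $Z$.

\begin{prop}\label{prop:core}
With probability $1-e^{-\Omega(\lambda)}$, we have $|Z|\le e^{-\Omega(\lambda)}n$, at most $n$ edges meet $Z$, and $G[Z]$ is a forest whose paths have $O(1+\log n/\lambda)$ vertices.
\end{prop}

\begin{proof}
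Let $W$ be the initial set in the construction of $Z_2(G)$. By the Chernoff and Markov inequalities, $|W|\le e^{-c\lambda}n$ with probability $1-e^{-\Omega(\lambda)}$, for an absolute $c>0$. If $W\neq\emptyset$ and the construction reached $2|W|$ vertices, these would span at least $(\lambda/10-4)|W|$ edges, contradicting Proposition~\ref{prop:sparse}(a). So the event $\mathcal A=\{|Z_2(G)|\le\zeta N\}$, with $\zeta=6e^{-c\lambda}$, has probability $1-e^{-\Omega(\lambda)}$. Note that $Z\subseteq Z_2(G)$.

We claim that for any fixed graph $P$ on $V$ of maximum degree at most $2$, and any $Q\subseteq V$,
\begin{equation}\label{eq:decouple}
\Pr[P\subseteq G,\ Q\subseteq Z,\ \mathcal A]\le p^{|E(P)|}\zeta^{|Q|}.
\end{equation}
Obtain $G'$ from $G$ by resampling the pairs in $E(P)$. Each neighborhood changes in at most two vertices, so induction along the construction gives $Z_0(G)\subseteq Z_1(G')\subseteq Z_2(G)$. The graph $G'$ is independent of the event $P\subseteq G$. The law of $Z_1(G')$ is invariant under permutations within classes, so $\Pr[Q\subseteq Z_1(G'),\,|Z_1(G')|\le\zeta N]\le\zeta^{|Q|}$. This proves~\eqref{eq:decouple}.

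We now count on the event $\mathcal A$. The expected number of cycles in $G[Z]$ is at most $\sum_{k\ge3}(np\zeta)^k=e^{-\Omega(\lambda)}$. The expected number of its $k$-vertex paths is at most $n(np\zeta)^k\le ne^{-c\lambda k/2}$, which is at most $e^{-c\lambda/2}$ for $k=1+\lceil2\ln n/(c\lambda)\rceil$. The expected number of edges meeting $Z$ is at most $n^2p\zeta=e^{-\Omega(\lambda)}n$. Markov's inequality completes the proof.
\end{proof}

The last property is the usual comparison with a branching process. For a stochastic matrix $\nu$, a \emph{$\nu$-tree} is a Galton--Watson tree in which a vertex has $\Po(\lambda)$ children in each class other than its own. Each non-root vertex of class $a$ independently receives an initial color with law $\nu_a$ and a uniform ordering. By induction on $s$ and Poisson thinning, the messages reaching a root of class $a$ at time $s$ have count vector $\Po(x^a(F^s(\nu)))$. They depend only on the first $s+1$ generations.

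\begin{prop}\label{prop:tree}
Let $np$ be constant, let $\varphi$ be a fixed coloring with profile $\mu^0$, and let $Q$ be a set of at most $M$ vertices. Condition on the presence of some given edges inside $Q$. Choose roots in $Q$, and explore from them along the other edges to a given depth. This exploration can be coupled with a forest of independent $\nu$-trees of that depth so that, except with probability
\[
\Pr[\text{the forest has more than $M$ vertices}]+O(M^2/n+M\|\mu^0-\nu\|),
\]
the two coincide, including the classes and initial colors of non-root vertices, and the exploration meets $Q$ only in the roots.
\end{prop}

\begin{proof}
Expose neighborhoods one at a time while at most $M$ vertices have been found. For each class $a$ other than that of the current vertex, the number of new neighbors of class $a$ and color $b$ is $\mathrm{Bin}(N\mu^0_{ab}-O(M),p)$. This is within total variation distance $O(M/n+\|\mu^0-\nu\|)$ of $\Po(\lambda\nu_{ab})$. A new edge to $Q$ or to a vertex already found has probability $O(M/n)$. Sum over at most $M$ steps.
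\end{proof}

\section{Proof of Theorem \ref{thm:worst}}\label{sec:worst}

We begin with two deterministic statements, one forcing success and one forcing collapse. Both hold for all orderings, and both are used again in Section~\ref{sec:typical}.

\begin{prop}\label{prop:finish}
Suppose that $G$ satisfies the conclusions of Propositions~\ref{prop:sparse}(a) and~\ref{prop:core}. If at some time $t_0=O(\log n/\log\lambda)$ at most $n/(2\sqrt\lambda)$ vertices send a message that is not correct, then the run succeeds.
\end{prop}

\begin{proof}
Let $A_t$ be the set of core vertices that send a message that is not correct at time $t$. Consider a core vertex with fewer than $\lambda/10$ neighbors in $A_t$. It receives its own color fewer than $\lambda/5$ times and each other color at least $0.7\lambda$ times, so it is secure. Hence every vertex of $A_{t+1}$ has at least $\lambda/10$ neighbors in $A_t$.

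Suppose that $0<|A_t|\le n/(2\sqrt\lambda)$ and that $A_{t+1}$ has a subset of size $\lceil50\lambda^{-1/4}|A_t|\rceil\le|A_t|$. The union of this subset with $A_t$ has at most $2|A_t|$ vertices and at least $2.5\lambda^{3/4}|A_t|$ edges, which is impossible. Thus $|A_{t+1}|\le50\lambda^{-1/4}|A_t|$ for all $t\ge t_0$. So $A_t=\emptyset$, and all core vertices are secure, from some time $t'=O(\log n/\log\lambda)$ on.

For $v\in Z$ and a neighbor $w$, let $h$ be the number of vertices in a longest path of $G[Z]$ that starts at $v$ and avoids $w$. We claim that from time $t'+h$ on, the message from $v$ to $w$ is constant and lies in $\{\varphi^*(v),*\}$. As $G[Z]$ is a forest, each of its inputs either comes from the core or has a smaller value of $h$. By induction these inputs are constant from time $t'+h-1$ on, and none equals $\varphi^*(v)$. This proves the claim. For the same reason every final belief lies in $\{\varphi^*(v),*\}$. Items 1 and 2 of success follow.

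Let $v$ be undecided at the end. It sends $*$ on all its edges, so each neighbor sends $v$ its own belief. The colored neighbors of $v$ therefore use at most one color. The undecided vertices lie in $Z$ and induce a forest, so we can color each tree greedily from its root. At most $n$ edges meet $Z$, so this takes time $O(n)$.
\end{proof}

\begin{prop}\label{prop:collapse}
Suppose that $G$ satisfies the conclusion of Proposition~\ref{prop:sparse}(b). If at some time at most $n/(3(np)^6)$ vertices send a message other than $*$, then the run collapses.
\end{prop}

\begin{proof}
Let $A$ be the set of these vertices; we may assume that $A\ne\emptyset$. Form $\bar A$ from $A$ by repeatedly adding any vertex with at least two neighbors in the current set. If this process reached $3|A|$ vertices, they would span at least $4|A|$ edges, which is impossible. So $|\bar A|<3|A|$. To send a color, a vertex must have received colors from two neighbors. Hence no vertex outside $\bar A$ sends a color at any later time.

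Let $\Sigma$ be the set of directed edges that carry a color infinitely often, and let $W\subseteq\bar A$ be the set of their tails. If $(v,w)\in\Sigma$, then $(y,v)\in\Sigma$ for at least two vertices $y\ne w$. Let each edge of $G[W]$ that has an orientation in $\Sigma$ divide one unit of weight equally among the heads of these orientations. A vertex $v\in W$ with at least three incoming edges in $\Sigma$ gets weight at least $3/2$. If it has exactly two, then neither of their reversals is in $\Sigma$, so it gets weight $2$. Thus $e(W)\ge\frac32|W|$, which forces $W=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(a)]
Fix $\varphi$ within distance $(1/6-\eps)n$ of $\varphi^*$, a vertex $v\in V_a$ and a color $b\ne a$. Under $\varphi^*$, coordinate $b$ of $X^0_v$ exceeds coordinate $a$ by $\lambda$ in expectation. Each miscolored vertex lowers this expectation by at most $2p$. Under $\varphi$ it is therefore at least $\lambda-2p(1/6-\eps)n=6\eps\lambda$. By the Chernoff bound, $v$ fails to be secure at time $0$ with probability $e^{-\Omega(\eps^2\lambda)}$.

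These events are independent over $v\in V_a$, because they depend on disjoint sets of pairs. The probability that more than $n/(6\sqrt\lambda)$ of them occur is at most $2^ne^{-\Omega(\eps^2\sqrt\lambda\,n)}\le10^{-n}$. Take a union bound over the three classes and the at most $3^n$ colorings. With probability $1-e^{-\Omega(n)}$, for every such $\varphi$, at most $n/(2\sqrt\lambda)$ vertices send a message that is not correct at time $1$. Now apply Proposition~\ref{prop:finish}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}(b)]
We may assume $\eps\le1/20$. Obtain $\varphi$ from $\varphi^*$ by giving color $1$ to a fixed set $V_2'\subset V_2$ of size $\lfloor(1/2+3\eps)N\rfloor$. Call a vertex \emph{regular} if its number of neighbors in each of $V_1,V_2',V_2\setminus V_2',V_3$ is within $\eps\lambda$ of its expectation.

For $t=0,1,2$, suppose that all vertices within distance $t$ of $v$ are regular. The table shows $X_v^t/\lambda$, followed by the message that $v$ sends on all its edges at time $t+1$. Zero entries are exact, and the others hold up to rounding and the deviations allowed by regularity. Each row after the first follows from the preceding one.
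\[
\begin{array}{c|c|c|c}
t&v\in V_1&v\in V_2&v\in V_3\\ \hline
0&(\frac12+3\eps,\frac12-3\eps,1)\mapsto2&(1,0,1)\mapsto2&(\frac32+3\eps,\frac12-3\eps,0)\mapsto3\\
1&(0,1,1)\mapsto1&(0,1,1)\mapsto1&(0,2,0)\mapsto *\\
2&(1,0,0)\mapsto *&(1,0,0)\mapsto *&(2,0,0)\mapsto *
\end{array}
\]
So only vertices within distance $2$ of an irregular vertex can send a color at time $3$. Conditioning on a path changes the degree of its endpoint by at most one. Hence the expected number of such vertices is at most $n(1+d+d^2)e^{-\Omega(\eps^2\lambda)}$. Markov's inequality and Proposition~\ref{prop:collapse} finish the proof.
\end{proof}

\section{Density Evolution Beyond the Tree-like Range}\label{sec:de}

From now on $\lambda$ is a large constant and the orderings are independent and uniform. Constants in $O(\cdot)$ may depend on $\lambda$, but not on $n$ or $t$. Constants in $e^{-\Omega(\lambda)}$ remain absolute. Put
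\[
T=\lfloor1.1\ln n/\ln d\rfloor .
\]
A coloring is \emph{admissible} if its profile $\mu^0$ is within $n^{-0.45}$ of an aligned stochastic matrix $\nu$. In this section $\varphi$ is a fixed admissible coloring, and all bounds are uniform in it.

Let $S$ be a set of two vertices. In the \emph{silenced run}, the vertices of $S$ send $*$ at all times, including time $0$, and all other vertices follow the algorithm. We mark the quantities of this run with a tilde. Counting paths would give the next bound with $d^t$ in place of $d^{0.99t}$. That is too weak to determine $\gamma^*$, since $d>4\theta^2$. We gain by observing that a disagreement can pass through a vertex only if the vote there is nearly tied. It is enough to exploit this on a short initial part of the path, where the tree approximation still holds.

\begin{prop}\label{prop:damage}
For every vertex $z$, possibly in $S$, and every $t\le T$,
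\[
\Pr[X_z^t\ne\tilde X_z^t]=O(d^{0.99t}/n).
\]
\end{prop}

\begin{proof}
If a message differs between the two runs, then either its sender is in $S$ or one of its inputs differed one step earlier. So if $X_z^t\ne\tilde X_z^t$, there is a non-backtracking walk $v_0,\dots,v_\ell=z$ with $1\le\ell\le t+1$, $v_0\in S$ and $v_1,\dots,v_{\ell-1}\notin S$, such that
\begin{equation}\label{eq:walk}
\text{the message from $v_j$ to $v_{j+1}$ differs at time $s_0+j$}\qquad(0\le j<\ell),
\end{equation}
where $s_0=t+1-\ell$. Let $k\ge1$ be the first index with $v_k\in\{v_0,\dots,v_{k-1},z\}$, and call $(v_0,\dots,v_k)$ the \emph{stem} of the walk. The vertices $v_0,\dots,v_{k-1}$ are distinct. The $k$ edges of the stem are also distinct, since the walk does not backtrack. The expected number of sequences of this form present in $G$ is at most
\begin{equation}\label{eq:stems}
2(2N)^{k-1}(k+1)p^k=O((k+1)d^k/n).
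\end{equation}
Let $r=\lfloor t/20\rfloor$. Stems with $k\le t-r$ contribute $O((t+1)^2d^{t-r}/n)$ to the probability.

If $k>t-r$, then $r\le k-1$ and $0\le s_0\le r$. Fix such a stem and a value of $s_0$, and condition on the presence of the edges of the stem. We claim that~\eqref{eq:walk} holds for all $j=1,\dots,r$ with conditional probability at most $2d^{-r/3}$. We may assume $r\ge1$.

Apply Proposition~\ref{prop:tree} with $Q=S\cup\{v_0,\dots,v_k\}$, roots $v_1,\dots,v_r$, depth $2r$ and $M=n^{0.3}$. Since $d^r\le n^{0.055}$, the forest has expected size at most $2rd^{2r}\le n^{0.12}$. The coupling therefore fails with probability $O(n^{-0.18}+n^{-0.4}+n^{-0.15})$, which is at most $d^{-r}$.

Let $Y_j$ count the messages reaching root $j$ of the forest at time $s_0+j-1\le2r-1$. If the coupling succeeds, then in both runs $Y_j$ counts the messages reaching $v_j$ at that time along edges outside the stem. The message from $v_j$ to $v_{j+1}$ has at most two further inputs: one from $v_{j-1}$, and possibly one along the last edge of the stem. If the coordinates of $Y_j$ differ pairwise by at least $3$, two further inputs cannot affect the value of $g$. Thus~\eqref{eq:walk} requires two coordinates of each $Y_j$ to be within $2$ of each other.

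In the forest the $Y_j$ are independent, and each has the law $\Po(x^a(F^s(\nu)))$ for some $a$ and $s$. By~\eqref{eq:aligned}, two of its three means are at least $0.6\lambda$. So every pair of coordinates includes one whose point probabilities are at most $C/\sqrt\lambda$, with $C$ absolute. The near tie at $v_j$ therefore has probability at most $15C/\sqrt\lambda\le d^{-1/3}$. This proves the claim.

Summing over $k$ and $s_0$ with~\eqref{eq:stems} gives
\[
\Pr[X_z^t\ne\tilde X_z^t]=O\big((t+1)^3d^{\,t-r/3}/n\big)=O\big((t+1)^3d^{\,59t/60}/n\big)=O(d^{0.99t}/n).\qedhere
\]
\end{proof}

For a function $h(X,\pi)$ with values in $[0,1]$, let $H_a(\mu)=\E\,h(\Po(x^a(\mu)),\pi)$. The next proposition compares one iteration with the prediction made from the \emph{current, random} profile.

\begin{prop}\label{prop:step}
For every such $h$, every class $a$ and every $t\le T$,
\[
\E\Big[\Big(\frac1N\sum_{v\in V_a}h(X_v^t,\pi_v)-H_a(\mu^t)\Big)^2\Big]=O(d^{0.99t}/n).
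\]
\end{prop}

\begin{proof}
Put $\Delta_v=h(X_v^t,\pi_v)-H_a(\mu^t)$. The diagonal terms of the square contribute $O(1/n)$, so it suffices to bound $\E[\Delta_v\Delta_w]$ for distinct $v,w\in V_a$. Silence $S=\{v,w\}$. Note that $v$ and $w$ are not adjacent, and that $H_a$ depends only on the rows other than $a$.

By~\eqref{eq:der}, $H_a$ is Lipschitz. Proposition~\ref{prop:damage} at time $t-1$, summed over $z\notin V_a$, gives $\E|H_a(\mu^t)-H_a(\tilde\mu^t)|=O(d^{0.99t}/n)$; for $t=0$ the difference is zero. Applying it also to $z=v,w$ at time $t$, we get
\[
\E[\Delta_v\Delta_w]=\E[\tilde\Delta_v\tilde\Delta_w]+O(d^{0.99t}/n).
\]

Condition on $G-S$ and on the orderings outside $S$. This determines $\tilde B_y^t$ for all $y\notin S$, and hence $H_a(\tilde\mu^t)$. Since $S$ sends only $*$, the message from a neighbor $y$ to $v$ or $w$ at time $t$ is exactly $\tilde B_y^t$. The edges and orderings at $v$ and $w$ are still unexposed. Hence $(\tilde X_v^t,\pi_v)$ and $(\tilde X_w^t,\pi_w)$ are conditionally independent. Each count vector has independent binomial coordinates with mean vector $x^a(\tilde\mu^t)$, and so is within total variation distance $O(1/n)$ of $\Po(x^a(\tilde\mu^t))$. Thus $\tilde\Delta_v$ and $\tilde\Delta_w$ are conditionally independent with means $O(1/n)$, and $\E[\tilde\Delta_v\tilde\Delta_w]=O(n^{-2})$.
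\end{proof}

Take $h=\ind\{g=b\}$, and write $\xi_t=\|\mu^{t+1}-F(\mu^t)\|$. Since $d^{0.99}\le\theta^2/2$, Markov's inequality and a union bound give, for every $K>0$,
\begin{equation}\label{eq:noise}
\Pr\big[\xi_t\le K\theta^t/\sqrt n\ \text{ for all }t\le T\big]\ge1-O(K^{-2}).
\end{equation}
Every time used below is at most $\ln n/(2\ln\theta)+O(1)$. By~\eqref{eq:large}, this is less than $T$.

\section{Proof of Theorem \ref{thm:typical}}\label{sec:typical}

Let $\nu^0$ have diagonal entries $1-D/n$ and other entries $D/(2n)$. The profile $\mu^0$ of $\varphi$ has mean $\nu^0$, and its entries have variance $O(1/n)$. So whp
\begin{equation}\label{eq:start}
\|\mu^0-\nu^0\|\le\ln n/\sqrt n .
\end{equation}
The definition of $\gamma^*$ can be rewritten as $1-\gamma^*=\ln\theta/(2\ln2\theta)$. Constants may now also depend on $\gamma$.

\subsection{Above the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:typical}(a)]
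Here $\nu^0$ is aligned, with bias at least $n^{\gamma-1}$. Condition on a coloring $\varphi$ satisfying~\eqref{eq:start}; it is admissible. As $\gamma>\gamma^*$, we can fix $\delta\in(0,1)$ with
\begin{equation}\label{eq:delta}
\frac{1-\gamma}{\ln(\theta-\delta)}<\frac1{2\ln(2\theta+\delta)} .
\end{equation}
Choose $\rho>0$ so that $\|DF-L(u^*)\|\le\delta$ within distance $2\rho$ of $u^*J$.

We first follow the deterministic sequence $\nu^t=F^t(\nu^0)=u_tJ+\eta_t(\Id-J/3)$. By~\eqref{eq:aligned} it is aligned, so $u_t\in U$. Let $\sigma$ be the first time with $\eta_t\ge c_1$. Before that time the bias at least doubles at each step, so $\eta_t\le2^{t-\sigma}$ for $t<\sigma$. Also $u_{t+1}=\psi(u_t)+O(\eta_t)$, and $\psi$ contracts by a factor of $2$. Hence
\[
\|\nu^t-u^*J\|=O(2^{-t}+2^{t-\sigma})\qquad(t<\sigma).
\]
So all but $O(1)$ of the times $t<\sigma$ are \emph{good}, meaning that $\|\nu^t-u^*J\|\le\rho$. At a good time, comparing $F(\nu^t)$ with $F(u_tJ)$ and using Proposition~\ref{prop:lin} gives $\eta_{t+1}\ge(\theta-\delta)\eta_t$. Therefore
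\[
\sigma\le\frac{(1-\gamma)\ln n}{\ln(\theta-\delta)}+O(1),
\]
and by~\eqref{eq:delta} we have $(2\theta+\delta)^\sigma\ln n/\sqrt n=o(1)$.

Now let $E_t=\|\mu^t-\nu^t\|$. Whp the event in~\eqref{eq:noise} holds with $K=\ln n$. If $t$ is good and $E_t\le\rho$, then $E_{t+1}\le(2\theta+\delta)E_t+\xi_t$. At each of the $O(1)$ other times, $E_{t+1}\le O(E_t)+\xi_t$. By induction,
\[
E_t=O\big((2\theta+\delta)^t\ln n/\sqrt n\big)=o(1)\qquad(t\le\sigma).
\]

Coordinate $a$ of $x^a(\nu^\sigma)$ is smaller than the other two by at least $c_1\lambda$. Let $h$ be the indicator that $X_b\ge X_a+2$ for both $b\ne a$. The Chernoff bound gives $H_a(\nu^\sigma)=1-e^{-\Omega(\lambda)}$, and whp $H_a(\mu^\sigma)=H_a(\nu^\sigma)+o(1)$. By Proposition~\ref{prop:step}, whp at most $(e^{-\Omega(\lambda)}+o(1))n\le n/(2\sqrt\lambda)$ vertices fail to be secure at time $\sigma$. Proposition~\ref{prop:finish}, with $t_0=\sigma+1$, completes the proof.
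\end{proof}

\subsection{Below the Threshold}

We may increase $\gamma$ and assume $1/2<\gamma<\gamma^*$. Then~\eqref{eq:start} gives $\|\mu^0-J/3\|=O(n^{\gamma-1})$, so whp $\varphi$ is admissible, by~\eqref{eq:large}. Write $\mu^t=u_tJ+I^t+R^t$ as in~\eqref{eq:decomp}. We first show that the noise of the early iterations is unlikely to cancel the imbalance.

\begin{prop}\label{prop:anti}
There is an absolute constant $C$ such that for every fixed $s\ge1$,
\[
\Pr\big[\|I^s\|\le(1.5\,\theta)^s/\sqrt n\big]\le C(5/6)^s+o(1).
\]
\end{prop}

\begin{proof}
In this proof, constants in $O(\cdot)$ may depend on $s$. Let $\iota(\mu)=\sum_a(\mu_{a1}-\mu_{a2})$. It depends only on the part $I$ of $\mu$, and $|\iota(\mu)|\le\sqrt6\,\|I\|$.

Condition on the set of miscolored vertices and on the colors outside $V_3$. Let $n_3$ be the number of miscolored vertices in $V_3$. The number $Y$ of these with color $1$ is $\mathrm{Bin}(n_3,1/2)$. The law of $\mu^s$ depends on the initial coloring only through its profile. So we may replace $\varphi$ by $\varphi_Y$, where $\varphi_y$ gives color $1$ to the first $y$ of these vertices and color $2$ to the rest. Write $\mu^s(y)$ for the profile of the run from $\varphi_y$, and put $y_0=\lfloor n_3/2\rfloor$. Whp the conditioning satisfies $n_3\ge n/5$ and $\|\mu^0(y_0)-J/3\|\le n^{-0.45}$, and whp $|Y-y_0|\le n^{0.6}$.

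Fix $y$ with $|y-y_0|\le n^{0.6}$, and let $\Phi=\iota(\mu^s(y))-\iota(\mu^s(y_0))$, where both runs use the same graph and orderings. We compute its mean and variance.

The size of a Galton--Watson tree of depth $s$ has bounded moments of all orders. Proposition~\ref{prop:tree}, with $M=n^{0.1}$ and $\nu=\mu^0(y)$, therefore gives $\E\mu^s(y)=F^s(\mu^0(y))+O(n^{-0.8})$, and likewise for $y_0$. Both initial profiles are within $O(n^{-0.4})$ of $J/3$. Expanding $F^s$ there and using Proposition~\ref{prop:lin}, we obtain
\[
\E\Phi=2\Lambda(y-y_0)/N+O(n^{-0.8}),\qquad \Lambda=\prod_{t<s}\big(-2\theta(\psi^t(1/3))\big).
\]
By~\eqref{eq:large}, $|\Lambda|\ge(1.8\,\theta)^s$.

Let $Q$ be the set on which $\varphi_y$ and $\varphi_{y_0}$ differ, so $|Q|\le n^{0.6}$. The variable $N\Phi$ is a sum of bounded terms, one per vertex. Each term is determined by the ball of radius $s$ about its vertex, and vanishes unless that ball meets $Q$. For a pair $e$, let $\Gamma_e$ be the set of vertices within distance $2s$ of $e$ in $G+e$. Resampling $e$ changes the graph with probability at most $2p$, independently of $\Gamma_e$. It then changes $N\Phi$ by $O(|\Gamma_e|)\ind\{\Gamma_e\cap Q\ne\emptyset\}$. The mean square of this bound is always $O(1)$. If $e$ avoids $Q$, it is $O(\sqrt{|Q|/n})=O(n^{-0.2})$, by Cauchy--Schwarz and $\E|\Gamma_e|^4=O(1)$. The same mean square bounds apply to resampling an ordering $\pi_v$. The Efron--Stein inequality bounds the variance by half the sum of the mean square changes under resampling. It gives $\mathrm{Var}(N\Phi)=O(n^{0.8})$.

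By Chebyshev's inequality, uniformly in $y$, we have $|\Phi-\E\Phi|\le n^{-0.55}$ whp. As $Y$ is independent of the graph and the orderings, whp
\[
\iota(\mu^s(Y))=\iota(\mu^s(y_0))+2\Lambda(Y-y_0)/N+O(n^{-0.55}).
\]
When this holds, the event in the proposition confines $Y$ to an interval that is determined by the graph and the orderings. Its length is at most an absolute constant times $(1.5/1.8)^s\sqrt n$. The point probabilities of $Y$ are at most $1/\sqrt{n_3}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}(b)]
As $\gamma<\gamma^*$, we can fix $\delta\in(0,1)$ with $1-\gamma>\ln(\theta+\delta)/(2\ln(2\theta-2\delta))$. Put
\[
t_1=\Big\lceil\frac{\ln n}{2\ln(2\theta-2\delta)}\Big\rceil,\qquad r_t=n^{\gamma-1}(\theta+\delta)^t,
\]
so that $r_{t_1}=o(1)$. Fix a large integer $s$. Assume~\eqref{eq:start}, the conclusion of Proposition~\ref{prop:sparse}(b), the event in~\eqref{eq:noise} with $K=1.2^s$, and the inequality $\|I^s\|\ge(1.5\,\theta)^s/\sqrt n$. Together these hold with probability $1-O((5/6)^s)-o(1)$, where the implied constant does not depend on $s$. We show that they force a collapse when $n$ is large. Letting $s\to\infty$ then proves the theorem. Note that $\xi_t=o(1)$ uniformly for $t\le t_1+O(1)$.

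\medskip
\emph{Step 1: the classes remain indistinguishable.}
Let $z_t=\|I^t\|+\|R^t\|$. There is a constant $C=C(\lambda)$ such that whenever $u_t\in U$,
\begin{align}
|u_{t+1}-u^*|&\le\tfrac12|u_t-u^*|+Cz_t^2+\xi_t,\label{eq:u}\\
\|I^{t+1}\|&\ge2\theta(u_t)\|I^t\|-Cz_t^2-\xi_t,\label{eq:I}\\
\|R^{t+1}\|&\le(\theta(u_t)+Cz_t)\|R^t\|+\xi_t.\label{eq:R}
\end{align}
The first two follow by expanding $F$ at $u_tJ$ and using Proposition~\ref{prop:lin}. For the third, $F(u_tJ+I^t)$ has equal rows, so its $R$-part is zero, and
\[
F(\mu^t)-F(u_tJ+I^t)=L(u_t)R^t+O(z_t\|R^t\|).
\]

Let $\kappa>0$ be a sufficiently small constant, depending on $\lambda$ and $\delta$. Let $\sigma$ be the first time with $\|I^t\|\ge\kappa$. We claim that for $t\le\min\{\sigma,t_1\}$,
\begin{equation}\label{eq:control}
u_t\in U,\qquad |u_t-u^*|\le2^{-t}(1/3-u^*)+10C\kappa^2,\qquad \|R^t\|=O(r_t).
\end{equation}
Indeed, suppose this holds at all times $j<t$. Then $z_j\le2\kappa$ at these times. Now~\eqref{eq:u} gives the second assertion, and the first follows because $u_t\le1/3$ always. The factor in~\eqref{eq:R} at time $j$ is at most $\theta+\delta+O(2^{-j})$, and the terms $O(2^{-j})$ change a product of such factors only by a bounded multiple. Since $\|R^0\|=O(n^{\gamma-1})$ and $\xi_j\le n^{\gamma-1}\theta^j$, the third assertion follows, with a constant independent of $t$.

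\medskip
\emph{Step 2: the imbalance reaches constant size.}
Suppose that $\sigma>t_1$. For $s\le t\le t_1$, with $\kappa$ small and $s$ large, \eqref{eq:I} and~\eqref{eq:control} give
\[
\|I^{t+1}\|\ge(2\theta-\delta/2)\|I^t\|-O(r_t^2)-\xi_t .
\]
Put $i_t=(1.5\,\theta)^s(2\theta-\delta)^{t-s}/\sqrt n$, so that $i_{t_1}\to\infty$. For $t\ge s$ we have $\xi_t/i_t\le(1.2/1.5)^s\le\delta/4$. The ratio $r_t^2/i_t$ is a geometric sequence in $t$. It is $o(1)$ at $t=0$, because $\gamma<3/4$, and it is $o(1)$ at $t=t_1$. So it is $o(1)$ in between. Starting from $\|I^s\|\ge i_s$, induction now gives $\|I^t\|\ge i_t$ for $s\le t\le t_1$. This contradicts $\|I^{t_1}\|<\kappa$.

Hence $\sigma\le t_1$. Let $m$ be the average row of $\mu^\sigma$. By~\eqref{eq:control}, every row of $\mu^\sigma$ is $m+o(1)$, and $0.99\le\sum_bm_b\le1$. The \emph{spread} $\max_bm_b-\min_bm_b$ is at least $\|I^\sigma\|/3\ge\kappa/3$.

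\medskip
\emph{Step 3: the colors disappear.}
On matrices with equal rows, $F$ acts by $m\mapsto f(2\lambda m)$. Suppose the spread is below $c_1$ and the sum is at least $0.99$. Then all entries lie in $[0.32,0.35]$. By Proposition~\ref{prop:amp}, the next vector again has sum at least $0.99$, and its spread is at least the smaller of $c_1$ and twice the old spread. So after a bounded number of steps the spread is at least $c_1$, say $m_1\ge m_3+c_1$. Three more steps have the following effect.
\begin{itemize}
\item Output $1$ requires $X_1\le X_3$. So after one step $m_1=e^{-\Omega(\lambda)}$.
\item Output $2$ or $3$ requires $X_1\ge1$. So after the next step $m_2+m_3=e^{-\Omega(\lambda)}$.
\item Any output other than $*$ requires $X_2+X_3\ge1$. So after the third step $\sum_bm_b=e^{-\Omega(\lambda)}$.
\end{itemize}
During these boundedly many steps $\xi_t=o(1)$, and $F$ is Lipschitz. Hence the true profile follows this trajectory up to $o(1)$. At the end, at most $(e^{-\Omega(\lambda)}+o(1))n\le n/(3(np)^6)$ vertices have a belief other than $*$, and only these vertices can send a color. By Proposition~\ref{prop:collapse} the run collapses.
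\end{proof}

\section{Discussion}\label{sec:disc}

The two failures proved here have the same cause. Once one color is almost absent, nearly every vertex adopts it or becomes undecided, and one step later almost no vertex sees two colors. An adversary can bring this about with roughly $n/6$ errors. Random errors bring it about by themselves if the correlation with the planted coloring is too weak to win the race. It is natural to ask whether a variant that rebalances the colors in each iteration succeeds from a uniformly random coloring at constant degree. Our estimates do not decide this, since such a run would need about $\ln n/(2\ln\theta)$ iterations of a rule that is no longer local.

Theorem~\ref{thm:typical} assumes that $np$ is a large constant and that ties are broken at random. It leaves open small degrees, growing degrees, and the window $2n/3-D=n^{\gamma^*+o(1)}$. We have also treated only three colors. Finally, Propositions~\ref{prop:damage} and~\ref{prop:step} use little about the update rule beyond the rarity of near ties. It would be interesting to carry them back to hard-decision decoders for LDPC codes.

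\end{document}
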